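\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Mobility Increases the Exact D2D Offloading Ratio under Exponential Inter-Contact and Arbitrary Contact Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cache-assisted device-to-device (D2D) network, faster users meet more often but for shorter times. Wang, Zhang, Song and Letaief showed that a beta approximation of the data offloading ratio increases with the speed when contact and inter-contact durations are both exponential. This paper treats the exact ratio. We keep their assumptions of independent stationary user pairs, a fixed transmission rate and a common speed factor. For exponential inter-contact durations, we derive an exact expression and prove that the ratio strictly increases with the speed for \emph{all} contact distributions with finite means, under any cache placement that allows some D2D delivery. If, in addition, the contact distributions are mixtures of exponentials, the remaining base station load is a completely monotone function of the speed. In particular, the ratio is then strictly concave, which had been observed only numerically. For a request served by one other user, we characterize the inter-contact distributions for which speed helps under every contact distribution: the survival function must satisfy $(\bar G*\bar G)(t)\le t\bar G(t)$ for all $t>0$. A counterexample shows that this condition is not sufficient when many users can serve the request.
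\end{abstract}

\section{Introduction}

Much of the traffic in a cellular network consists of repeated requests for the same files. If these files are stored on mobile devices, a user can fetch them from a neighbor over a device-to-device (D2D) link and spare the base station (BS). Such a link exists only while two users are close, so the benefit depends on how they move. A higher speed creates more contacts before the delivery deadline and also shortens each of them. It is not evident which effect is stronger.

Wang, Zhang, Song and Letaief \cite{source} studied this question by modeling each user pair as an alternating renewal process. Their Proposition 2 states that the data offloading ratio increases with the speed. That result has three limitations. It is proved for a beta distribution fitted to two moments of the communication duration, and not for the true distribution. It requires exponential contact durations. Finally, it gives only the direction of the effect, while the diminishing returns seen in the simulations of \cite{source} were left unproved. We remove all three limitations, and then examine how far the assumption of exponential inter-contact durations can be relaxed.

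\subsection{Related Works}

The result of \cite{source} was preceded by a version for homogeneous users \cite{icc}, which uses the same approximation. Numerical evidence that mobility helps D2D caching appears in \cite{mobilitycaching,krishnan}, in models without random contact durations. We are not aware of an earlier exact analysis of the effect of speed in the model of \cite{source}.

The closest exact results come from queueing theory, where Ross \cite{ross} asked whether a faster random environment improves performance. Positive answers were obtained for Markov environments with monotonicity properties \cite{ccp,br,mr}. In particular, B\"auerle and Rolski \cite{br} consider a stationary chain which, together with its time reversal, is stochastically monotone. They show that accelerating it decreases its finite-dimensional distributions in the supermodular order. Applied to one link at a time, this yields weak monotonicity of the exact offloading ratio when \emph{both} durations are exponential, so we do not claim that special case as new. However, a supermodular comparison forces the autocovariance of a link to be nonincreasing, and this fails already for constant contact durations (see Section IV-B). Some assumption is needed: Shmalo \cite{shmalo} recently constructed Markov environments with oscillating autocovariance in which acceleration increases both the workload of a queue and the variance of a time average.

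We use several classical ideas. Measuring an on-off process by a clock that runs in only one state goes back to Tak\'acs \cite{takacs57}, as does the formula for the emptiness probability of an M/G/1 queue \cite{takacs67}. The multiplication of independent regenerative phenomena is due to Kingman \cite{kingman}. Complete monotonicity for queues and L\'evy processes with mixed exponential jumps was developed by Keilson \cite{keilson} and Kwa\'snicki \cite{kwasnicki}, among others. Convex comparisons of binomially thinned counts appear in \cite{yu}.

\subsection{Contributions}

Throughout, user pairs are independent and stationary, all durations have finite means, the transmission rate is fixed, and all speeds are multiplied by one factor. Placements that allow no D2D delivery are excluded. Our results are as follows.
\begin{itemize}
\item For exponential inter-contact durations and arbitrary contact distributions, we express the offloading ratio exactly through the emptiness probability of an M/G/1 queue, in which the speed plays the role of time (Proposition \ref{exact}).
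\item Under the same assumptions, the exact ratio is strictly increasing in the speed (Proposition \ref{main}). The number of users is arbitrary, and the distributions may differ between pairs.
\item If the contact distributions are also mixtures of exponentials, the derivatives of all orders alternate strictly in sign (Proposition \ref{cm}). This covers the model of \cite{source} and proves the diminishing returns observed there.
\item For a request that only one other user can serve, we give a necessary and sufficient condition on either duration distribution for speed to help whatever the other one is (Proposition \ref{iff}). With many serving users, this condition is not sufficient (Proposition \ref{counter}).
\end{itemize}

\subsection{Organization}

Section II describes the model. Section III derives the exact expression, and Section IV establishes the effect of speed. Section V deals with non-exponential inter-contact durations. Section VI concludes, and the longer proofs are collected in the Appendix.

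\section{System Model and Problem Formulation}

We use the model of \cite{source}, except that the duration distributions are general.

\subsection{Mobility Model}

\begin{defn}
An \emph{alternating renewal process} is a $\{0,1\}$-valued process whose successive durations in state $1$ (on) and state $0$ (off) form two independent i.i.d.\ sequences of positive random variables with finite means. Unless stated otherwise, we take its stationary version.
\end{defn}

In the stationary version, let the off durations have survival function $\bar G$ and mean $m$. Given that the process is off at time $0$, the remaining off time has density $\bar G/m$, and the later durations are independent of it with their usual distributions.

Let $\mathcal S=\{1,\dots,N_u\}$ be the set of users. A pair $i,j$ either never meets or is described by an alternating renewal process $H_{i,j}$. Its on durations are the \emph{contact durations}, and its off durations are the \emph{inter-contact durations}. Different pairs are independent. As in \cite[Lemma 2]{source}, multiplying all speeds by $\mu>0$ divides every duration by $\mu$, so $H_{i,j}(t)$ becomes $H_{i,j}(\mu t)$.

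\subsection{Caching and File Transmission Model}

All files in the library $\mathcal F$ have size $F$. We set $x_{j,f}=1$ if user $j$ stores file $f$, and $x_{j,f}=0$ otherwise. User $i$ asks for file $f$ with probability $p^r_{i,f}$. The \emph{helpers} of the request $(i,f)$ are the other users who store $f$ and who meet $i$, and they form the set $\mathcal H_{i,f}$. Data arrive at rate $r_0$ whenever at least one helper is in contact. Whatever is missing at the deadline $\tau_0>F/r_0$ is sent by the BS. We write
\begin{equation}
a=F/r_0,\qquad b=\tau_0-a
\end{equation}
for the download time and the slack.

\subsection{Performance Metric}

For a request $(i,f)$, let $H(t)=1-\prod_{j\in\mathcal H_{i,f}}(1-H_{i,j}(t))$ indicate that some helper is in contact. The \emph{communication duration} and the offloading ratio of the request are
\begin{equation}
\tau^c(\mu)=\int_0^{\tau_0}H(\mu t)\,dt,\qquad
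\R_{i,f}(\mu)=\E\min\Big\{\frac{\tau^c(\mu)}a,1\Big\}=1-\frac1a\,\E\big(a-\tau^c(\mu)\big)_+,
\label{rif}
\end{equation}
where $z_+=\max\{z,0\}$. The \emph{data offloading ratio} of the network is
\begin{equation}
\R(\mu)=\frac1{N_u}\sum_{i\in\mathcal S}\sum_{f\in\mathcal F}p^r_{i,f}\big[x_{i,f}+(1-x_{i,f})\R_{i,f}(\mu)\big].
\label{total}
\end{equation}
A request is \emph{active} if $p^r_{i,f}>0$, $x_{i,f}=0$ and $\mathcal H_{i,f}\ne\varnothing$. The other terms of (\ref{total}) do not depend on $\mu$, so we assume that at least one request is active. When a request is fixed, we drop the indices $i,f$ where convenient.

\section{Theoretical Analysis of Data Offloading Ratio}

The distribution of $\tau^c(\mu)$ is complicated, but (\ref{rif}) needs only its expected shortfall below $a$. We compute this shortfall by using a clock that runs only while no helper is in contact.

\subsection{Communication Duration Analysis}

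Consider an alternating renewal process with off durations distributed as $I$ and on durations distributed as $B$. Let $M(t)$ count the points in $(0,t]$ of a stationary renewal process with gaps distributed as $I$. Let $B_1,B_2,\dots$ be i.i.d.\ copies of $B$, independent of $M$, and put
\begin{equation}
\xi(t)=\sum_{k=1}^{M(t)}B_k .
\label{xi}
\end{equation}

\begin{lem}\label{clock}
Let $H$ be an alternating renewal process and $q=\Pr[H(0)=0]$. For all $\mu>0$ and all $x,y>0$ with $x+y=\tau_0$,
\begin{equation}
\E\big(x-\tau^c(\mu)\big)_+=q\,\E\Big(x-\frac{\xi(\mu y)}{\mu}\Big)_+ .
\label{clockeq}
\end{equation}
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

With several helpers, $H$ need not be an alternating renewal process. It is one when the inter-contact durations are exponential, which is an instance of the product rule for regenerative phenomena \cite{kingman}. Suppose that helper $j$ has inter-contact rate $\lambda_j$ and contact durations distributed as $C_j$. Let $u_j(t)$ be the probability that this link is off at time $t$, given that it is off at time $0$. Set
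\begin{equation}
\Lambda=\sum_{j\in\mathcal H}\lambda_j,\qquad
q=\prod_{j\in\mathcal H}\frac1{1+\lambda_j\E C_j},\qquad
u(t)=\prod_{j\in\mathcal H}u_j(t).
\end{equation}
A hat denotes the Laplace transform of a function.

\begin{lem}\label{union}
If all helpers of an active request have exponential inter-contact durations, then $H$ is an alternating renewal process with $\Pr[H(0)=0]=q$, and its off durations are exponential with rate $\Lambda$. The distribution of its on duration $B$ is determined by $\psi(s)=\Lambda(1-\E e^{-sB})$ through
\begin{equation}
\frac1{\hat u(s)}=s+\psi(s),\qquad \frac1{\hat u_j(s)}=s+\lambda_j\big(1-\E e^{-sC_j}\big).
\label{psi}
\end{equation}
Moreover, $\Lambda\E B=(1-q)/q$.
\end{lem}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Data Offloading Ratio Analysis}

In the setting of Lemma \ref{union}, $\xi$ is a compound Poisson process with $\E e^{-s\xi(t)}=e^{-t\psi(s)}$. This gives an exact counterpart of the approximation in \cite[Proposition 1]{source}.

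\begin{prop}\label{exact}
For an active request with exponential inter-contact durations and arbitrary contact distributions,
\begin{equation}
\R_{i,f}(\mu)=1-q\,\ell(\mu),\qquad \ell(\mu)=\E\Big(1-\frac{\xi(\mu b)}{\mu a}\Big)_+ .
\label{ell}
\end{equation}
The number $\ell(\mu)$ is the probability that an initially empty M/G/1 queue, with arrival rate $\Lambda b$ and service time $B/a$, is empty at time $\mu$. For $s>0$,
\begin{equation}
\hat\ell(s)=\frac1{a\,\theta(s)},
\label{lt}
\end{equation}
where $\theta(s)$ is the unique positive solution of $a\theta=s+b\psi(\theta)$.
\end{prop}
\begin{proof}
Equation (\ref{ell}) follows from (\ref{rif}) and Lemmas \ref{clock} and \ref{union}. For the rest we use Tak\'acs' formulas \cite{takacs62,takacs67}, which hold at every load. Let an initially empty M/G/1 queue have arrival rate $\kappa$ and service time $V$, and let $\chi(t)$ be the work that arrives in $[0,t]$. Then the queue is empty at time $t$ with probability $\E(1-\chi(t)/t)_+$. The Laplace transform of this probability is $1/\omega(s)$, where $\omega(s)$ is the unique positive root of $\omega=s+\kappa(1-\E e^{-\omega V})$. Take $\chi(t)=\xi(tb)/a$ and $\omega=a\theta$.
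\end{proof}

\begin{remark}
For one helper with exponential contact and inter-contact durations of rates $\lambda^C$ and $\lambda^I$, the queue is M/M/1. Put $\alpha=\lambda^Ca$, $\beta=\lambda^Ib$ and $z_\pm=(\sqrt\alpha\pm\sqrt\beta)^2$. The classical spectral formula for this queue (cf.\ \cite{aw}) gives
\[
\ell(\mu)=\Big(1-\frac\beta\alpha\Big)_++\frac1{2\pi\alpha}\int_{z_-}^{z_+}e^{-\mu z}\,\frac{\sqrt{(z_+-z)(z-z_-)}}{z}\,dz .
\]
\end{remark}

\section{Effect of User Moving Speed}

We first show that a higher speed makes the communication duration less variable, and then draw the consequences for the offloading ratio. We write $X\le_{cx}Y$ (the convex order) if $\E\phi(X)\le\E\phi(Y)$ for every convex function $\phi$.

\subsection{Effect of Moving Speed on Communication Duration}

The argument needs only the following property of the exponential distribution. Section V shows that it is the weakest possible one for a single link.

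\begin{defn}
A distribution on $(0,\infty)$ with survival function $\bar G(t)=\Pr[I>t]$ satisfies the \emph{averaged NWU condition} if
\begin{equation}
\Delta(t):=t\,\bar G(t)-\int_0^t\bar G(v)\bar G(t-v)\,dv\ \ge\ 0\qquad\text{for all }t>0 .
\label{star}
\end{equation}
\end{defn}

Exponential distributions satisfy (\ref{star}) with equality. The condition also holds for every new-worse-than-used (NWU) distribution, that is, whenever $\bar G(s+t)\ge\bar G(s)\bar G(t)$ for all $s,t\ge0$. This includes all distributions with a decreasing failure rate, such as the Pareto type II distributions and the Weibull and gamma distributions of shape at most one.

Let $\Bin(k,p)$ denote a binomial random variable. If $k$ is random, the trials are independent of it.

\begin{lem}\label{thin}
Suppose that the gap distribution of $M$ satisfies (\ref{star}). For $0<s<t$ and every bounded convex sequence $w(0),w(1),\dots$,
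\begin{equation}
\E\,w\big(\Bin(M(t),s/t)\big)\le\E\,w\big(M(s)\big).
\end{equation}
\end{lem}
\begin{proof}
For a Poisson process the two random variables have the same distribution. For the general case, see Appendix C.
\end{proof}

\begin{lem}\label{order}
Let $H$ be an alternating renewal process in which at least one of the two duration distributions satisfies (\ref{star}). Then $\E(x-\tau^c(\mu))_+$ is strictly decreasing in $\mu$ for every $x\in(0,\tau_0)$, and $\tau^c(\nu)\le_{cx}\tau^c(\mu)$ whenever $\mu<\nu$.
\end{lem}
\begin{proof}
See Appendix D.
\end{proof}

\subsection{Effect of Moving Speed on Data Offloading Ratio}

The next proposition strengthens \cite[Proposition 2]{source}.

\begin{prop}\label{main}
Suppose that the inter-contact durations are exponential, and let the contact distributions be arbitrary with finite means. Then the exact data offloading ratio $\R(\mu)$ is strictly increasing on $(0,\infty)$. For every active request, $\tau^c(\mu)$ decreases in the convex order, and $\R_{i,f}$ increases strictly from $\R_{i,f}(0+)=1-q$ to $\R_{i,f}(\infty)=\min\{1,(1-q)\tau_0/a\}$.
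\end{prop}
\begin{proof}
By Lemma \ref{union}, Lemma \ref{order} applies to every active request. Taking $x=a$ and using (\ref{rif}) and (\ref{total}) gives the monotonicity statements. Since $e^{-\Lambda b\mu}\le\ell(\mu)\le1$, we have $\ell(0+)=1$. By the law of large numbers, $\xi(t)/t\to(1-q)/q$. Hence $q\ell(\infty)=(q-(1-q)b/a)_+$, which gives the second limit.
\end{proof}

\begin{remark}
Proposition \ref{main} holds even when a higher speed \emph{strengthens} some correlations. Take one helper with inter-contact rate $\lambda$ and constant contact duration $d$. Then
\[
u(t)=e^{-\lambda t}+\lambda(t-d)_+e^{-\lambda(t-d)},\qquad 0\le t\le 2d,
\]
and the right derivative of $u$ at $d$ is $\lambda(1-e^{-\lambda d})>0$. The covariance of $H(0)$ and $H(\mu d)$ is $q(u(\mu d)-q)$, so it increases as $\mu$ rises above $1$. The supermodular comparison of \cite{br} is therefore false for this link.
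\end{remark}

\subsection{Diminishing Returns of Moving Speed}

A function on $(0,\infty)$ is \emph{completely monotone} if it equals $\int_{[0,\infty)}e^{-tz}\sigma(dz)$ for a positive measure $\sigma$. A distribution on $(0,\infty)$ is a \emph{mixture of exponentials} if its survival function is completely monotone. Examples are the exponential, hyperexponential and Pareto type II distributions.

\begin{prop}\label{cm}
Suppose that the inter-contact durations are exponential.
\begin{enumerate}
\item If all contact distributions are mixtures of exponentials, then there is a finite nonzero positive measure $\sigma$ on $(0,\infty)$ such that
\begin{equation}
\R(\mu)=\R(\infty)-\int_{(0,\infty)}e^{-\mu z}\,\sigma(dz).
\label{spec}
\end{equation}
Hence $(-1)^{n-1}\R^{(n)}(\mu)>0$ for all $n\ge1$ and $\mu>0$. In particular, $\R$ is strictly concave.
\item Conversely, fix $a$ and an active request with one helper. If $1-\R_{i,f}$ is completely monotone in $\mu$ for every deadline $\tau_0>a$, then the contact distribution is a mixture of exponentials.
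\end{enumerate}
\end{prop}
\begin{proof}
See Appendix E.
\end{proof}

\begin{remark}
In \cite[Section VI-B]{source}, simulations showed that the slope of the offloading ratio falls as the speed grows. The case $n=2$ proves this for all parameters of that model.
\end{remark}

\section{Effect of Inter-Contact Distribution}

Proposition \ref{main} places no restriction on the shape of the contact distributions. We now ask what is needed from the inter-contact distributions.

\subsection{Requests with One Helper}

\begin{prop}\label{iff}
Fix $a,b>0$ and an active request with one helper, whose inter-contact distribution $G$ has a finite mean. The following are equivalent.
\begin{enumerate}
\item $G$ satisfies (\ref{star}).
\item $\R_{i,f}$ is strictly increasing in $\mu$ for every contact distribution with a finite mean.
\item $\R_{i,f}$ is nondecreasing in $\mu$ for every constant contact duration.
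\end{enumerate}
The equivalence remains true when the words ``contact'' and ``inter-contact'' are exchanged.
\end{prop}
\begin{proof}
See Appendix F.
\end{proof}

The exponential distribution lies on the boundary of this class, in the following sense.

\begin{cor}
In the setting of Proposition \ref{iff}, suppose that $G$ is not exponential and that its standard deviation is at most its mean. Then there are a constant contact duration and speeds $\mu<\nu$ with $\R_{i,f}(\nu)<\R_{i,f}(\mu)$.
\end{cor}
\begin{proof}
Otherwise $\Delta\ge0$. Since $\int_0^\infty\Delta(t)\,dt=\frac12\E I^2-(\E I)^2\le0$, we get $\Delta=0$ almost everywhere. The Laplace transform $g$ of $\bar G$ then solves $-g'=g^2$ with $g(0)=\E I$. Thus $g(s)=1/(s+1/\E I)$ and $G$ is exponential, a contradiction.
\end{proof}

\subsection{Requests with Many Helpers}

One might hope to replace the exponential assumption in Proposition \ref{main} by (\ref{star}), or to move it from the inter-contact durations to the contact durations. A single example rules out both.

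\begin{prop}\label{counter}
Let $a=b=1/2$. There are an NWU inter-contact distribution and an exponential contact distribution with the following property. For all sufficiently large $n$, a request with $n$ helpers having these distributions satisfies $\R_{i,f}(1.4)<\R_{i,f}(1)$.
\end{prop}
\begin{proof}
See Appendix G.
\end{proof}

\begin{remark}
Our proof needs a very large $n$, so the example shows a limit of the theory and not a practical loss. The failure comes from overlapping contacts. Suppose instead that a user could download from all helpers in parallel, from helper $j$ at rate $r_j$. The ratio would be $\E\min\{\sum_jr_j\tau^c_j(\mu_j)/F,1\}$, where $\tau^c_j(\mu_j)$ is the contact time of link $j$ at its own speed $\mu_j$. These times are independent, and the integrand is concave in each of them. By Lemma \ref{order}, this ratio is nondecreasing in $\mu_j$ whenever one of the two distributions of link $j$ satisfies (\ref{star}).
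\end{remark}

\section{Conclusions}

For independent user pairs with exponential inter-contact durations and a fixed transmission rate, we proved that a common increase in speed raises the exact offloading ratio under all contact distributions with finite means. When these distributions are mixtures of exponentials, the derivatives of the ratio alternate in sign at every order. For one helper, the averaged NWU condition describes exactly which inter-contact distributions guarantee a gain under every contact distribution.

We have not obtained such a characterization for several helpers. In particular, we do not know whether inter-contact distributions with decreasing failure rates suffice there when the contact distributions are arbitrary. Transmission rates that depend on the speed also remain to be studied.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{clock}}

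Let $O(v,t)=\int_v^t(1-H(z))\,dz$ be the off time in $[v,t]$. Take any $x,y>0$ and put $t=x+y$. The function $v\mapsto O(v,t)$ is Lipschitz, vanishes at $t$, and has derivative $-(1-H(v))$ almost everywhere. Therefore
\[
\Big(x-\int_0^tH(z)\,dz\Big)_+=\big(O(0,t)-y\big)_+=\int_0^t\one\{H(v)=0,\ O(v,t)>y\}\,dv .
\]
By stationarity, the expectation of this quantity is
\begin{equation}
q\int_0^t\Pr[\,O(0,v)>y\mid H(0)=0\,]\,dv .
\label{A1}
\end{equation}

Condition on $H(0)=0$ and place the off periods end to end. The first one has density $\bar G/m$, so their endpoints form a stationary renewal process $M$, independent of the on durations. An on period is inserted at each endpoint. Hence the last time at which the accumulated off time equals $y$ is $y+\xi(y)$. In other words, $O(0,v)>y$ if and only if $v>y+\xi(y)$. Thus (\ref{A1}) equals $q\,\E(t-y-\xi(y))_+=q\,\E(x-\xi(y))_+$.

Finally, $\tau^c(\mu)=\mu^{-1}\int_0^{\mu\tau_0}H(z)\,dz$. Replacing $(x,y)$ by $(\mu x,\mu y)$ and dividing by $\mu$ gives (\ref{clockeq}).

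\subsection{Proof of Lemma \ref{union}}

Start all links in the off state, and let $H^0$ indicate that at least one of them is on. Whenever $H^0$ enters state $0$, the remaining off times of the links are independent exponential variables, independent of the past. So $H^0$ alternates between exponential off periods of rate $\Lambda$ and i.i.d.\ on periods $B\in(0,\infty]$, and all these periods are independent.

We have $\Pr[H^0(t)=0]=u(t)$. Conditioning on the first cycle gives
\[
\hat u(s)=\frac1{s+\Lambda}+\frac{\Lambda}{s+\Lambda}\,\E e^{-sB}\,\hat u(s),
\]
with $e^{-s\infty}=0$. This is the first identity in (\ref{psi}), and the second is the same computation for one link. The renewal theorem gives $u(t)\to q$, so $s\hat u(s)\to q$ and $\psi(s)/s\to(1-q)/q$ as $s\downarrow0$. By monotone convergence, $\Lambda\E B=(1-q)/q<\infty$.

It remains to identify the stationary process $H$. Suppose a regenerative process has an absolutely continuous cycle length with a finite mean. Then the process shifted by $t$ converges in total variation to its stationary version as $t\to\infty$ \cite[Ch.~VI]{asmussen}. Applied to each link, this shows that $H^0(t+\cdot)$ converges to $H$. Applied to $H^0$ itself, it shows that the limit is the stationary alternating renewal process with the durations found above.

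\subsection{Proof of Lemma \ref{thin}}

Let $I_1,I_2,\dots$ be i.i.d.\ gaps with survival function $\bar G$ and mean $m$. Put $T_0=0$ and $T_n=I_1+\dots+I_n$, and set $\Delta(v)=0$ for $v\le0$.

\emph{Step 1: a renewal identity.} The variable $(M(t)-n)_+$ counts the points of $(0,t]$ whose $n$-th successor also lies in $(0,t]$. The points have intensity $1/m$, so
\begin{equation}
\E(M(t)-n)_+=\frac1m\int_0^t\Pr[T_n\le v]\,dv=\frac1m\E(t-T_n)_+,\qquad n\ge0.
\label{stop}
\end{equation}
Taking differences in $n$ gives $m\Pr[M(t)>n]=\E[(t-T_n)_+-(t-T_{n+1})_+]$. Also, for $n\ge1$,
\begin{align*}
\E[M(t);M(t)>n]&=\E(M(t)-n)_++n\Pr[M(t)>n],\\
t\Pr[T_n\le t]-\E(t-T_n)_+&=\E[T_n;T_n\le t]=n\,\E[I_n;T_n\le t],
\end{align*}
where the last step uses exchangeability. Combining these equations,
\[
m\,\E[M(t);M(t)>n]-t\Pr[T_n\le t]=n\,\E\big[(t-T_n)_+-(t-T_{n+1})_+-I_n\one\{T_n\le t\}\big].
\]
Condition on $t-T_{n-1}=v$. For $v\le0$ the expression in brackets vanishes. For $v>0$,
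\begin{align*}
\E\big[(v-I_n)_+-(v-I_n-I_{n+1})_+\big]&=\int_0^v\bar G(z)\big(1-\bar G(v-z)\big)\,dz,\\
\E[I_n;I_n\le v]&=\int_0^v\bar G(z)\,dz-v\bar G(v),
\end{align*}
and the difference of these two quantities is $\Delta(v)$. Hence, by (\ref{star}),
\begin{equation}
\E[M(t);M(t)>n]-\frac tm\Pr[T_n\le t]=\frac nm\,\E\Delta(t-T_{n-1})\ge0 .
\label{key}
\end{equation}

\emph{Step 2: thinning.} For $0<p\le1$, let $w_p(k)=\E w(\Bin(k,p))$. With $\nabla$ the forward difference, $\nabla w_p(k)=p\,\E\nabla w(\Bin(k,p))$. Put $d_p=\nabla w_p(0)$ and
\[
e_p(n)=\nabla^2w_p(n-1)=p^2\,\E\nabla^2w(\Bin(n-1,p))\ge0,\qquad n\ge1 .
\]
Since $w_p$ is bounded and convex, its differences tend to zero. Thus $\sum_ne_p(n)=-d_p\le2\|w\|_\infty$, and
\begin{equation}
w_p(k)=w(0)+d_pk+\sum_{n\ge1}e_p(n)(k-n)_+ .
\label{hinge}
\end{equation}
Differentiating the binomial probabilities gives $\partial_pw_p(k)=k\,\E\nabla w(\Bin(k-1,p))$ for $k\ge1$. So $p\,\partial_pw_p(k)=k\nabla w_p(k-1)$, that is,
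\begin{equation}
p\,\partial_pw_p(k)=d_pk+\sum_{n\ge1}e_p(n)\,k\one\{k>n\},\qquad k\ge0.
\label{hinge2}
\end{equation}

\emph{Step 3: interpolation.} Let $\Phi(t,p)=\E w_p(M(t))$. By (\ref{stop}) and (\ref{hinge}), $\Phi$ is Lipschitz in $t$, uniformly in $p$, and its right derivative in $t$ can be computed term by term. We have $|\partial_pw_p(k)|\le2\|w\|_\infty k$, and $M$ almost surely has no point at a given time. By dominated convergence, $\partial_p\Phi$ exists and is jointly continuous.

Hence $J(t)=\Phi(t,s/t)$ is locally Lipschitz on $[s,\infty)$. With $p=s/t$, equations (\ref{stop})--(\ref{hinge2}) give
\[
tJ'(t+)=t\,\partial_t^+\Phi(t,p)-p\,\partial_p\Phi(t,p)=-\frac1m\sum_{n\ge1}n\,e_p(n)\,\E\Delta(t-T_{n-1})\le0 .
\]
The terms with $d_p$ cancel because $\E M(t)=t/m$. Thus $J(t)\le J(s)$, which is the claim.

\subsection{Proof of Lemma \ref{order}}

Assume first that the off distribution $G=1-\bar G$ satisfies (\ref{star}).

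We begin by showing that $\xi(t)$ is unbounded for every $t>0$. Suppose that the support of $G$ has a smallest point $t_0>0$. For $t\in(t_0,2t_0)$ we have $G(t)>0$, and so
\[
\int_0^t\bar G(v)\bar G(t-v)\,dv\ge t-2\int_0^tG(v)\,dv\ge t-2(t-t_0)G(t)>t\bar G(t).
\]
This contradicts (\ref{star}). Therefore $\Pr[T_n<t]>0$ for all $n$ and all $t>0$. By (\ref{stop}), $M(t)$ is unbounded, and hence so is $\xi(t)$.

Fix $x\in(0,\tau_0)$, $y=\tau_0-x$ and $\mu<\nu$. Let $\phi(z)=(x-z/\mu)_+$ and $w(k)=\E\phi(U_k)$, where $U_k=B_1+\dots+B_k$. The sequence $w$ is bounded. It is also convex, because $\phi$ is convex and
\[
\nabla^2w(k)=\E\big[\phi(U_k+B_{k+1}+B_{k+2})-\phi(U_k+B_{k+1})-\phi(U_k+B_{k+2})+\phi(U_k)\big]\ge0 .
\]
Keep each term of the sum $\xi(\nu y)$ independently with probability $\mu/\nu$, and call the resulting sum $\tilde\xi$. Lemma \ref{thin} gives
\[
\E\Big(x-\frac{\xi(\mu y)}\mu\Big)_+=\E w(M(\mu y))\ge\E w\big(\Bin(M(\nu y),\mu/\nu)\big)=\E\Big(x-\frac{\tilde\xi}\mu\Big)_+ .
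\]
Given $M(\nu y)$ and the $B_k$, the mean of $\tilde\xi/\mu$ is $\xi(\nu y)/\nu$. By Jensen's inequality,
\[
\E\Big(x-\frac{\tilde\xi}\mu\Big)_+\ge\E\Big(x-\frac{\xi(\nu y)}\nu\Big)_+ .
\]
This inequality is strict. Indeed, the event $\xi(\nu y)>\mu x$ has positive probability. On it, $\tilde\xi/\mu$ is below $x$ if no term is kept and above $x$ if all are kept, and both cases have positive conditional probability. Lemma \ref{clock} now shows that $\E(x-\tau^c(\mu))_+$ is strictly decreasing.

If instead the on distribution satisfies (\ref{star}), apply this result to $1-H$, whose communication duration is $\tau_0-\tau^c(\mu)$. Then use
\begin{equation}
\E\big(x-\tau^c(\mu)\big)_+=\E\big(y-(\tau_0-\tau^c(\mu))\big)_++x-(1-q)\tau_0 ,
\label{swap}
\end{equation}
which holds because $\E\tau^c(\mu)=(1-q)\tau_0$.

Finally, the variables $\tau^c(\mu)$ lie in $[0,\tau_0]$ and have a common mean. Every continuous convex function on $[0,\tau_0]$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(x-\cdot)_+$. The convex order follows.

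\subsection{Proof of Proposition \ref{cm}}

A \emph{Bernstein function} is a nonnegative function on $(0,\infty)$ with a completely monotone derivative. A \emph{complete Bernstein function} (CBF) is a finite function of the form
\[
c_0+c_1s+\int_{(0,\infty)}\frac s{s+z}\,\rho(dz),
\]
where $c_0,c_1\ge0$ and $\rho$ is a positive measure. We use the following facts from \cite[Chs.~3, 6 and 7]{ssv}.
\begin{itemize}
\item[(F1)] The CBFs form a convex cone that is closed under composition and under finite pointwise limits. The Bernstein functions are also closed under finite pointwise limits.
\item[(F2)] A positive function $g$ is a CBF if and only if $1/g(s)=c+\int_{[0,\infty)}(s+z)^{-1}\rho(dz)$ for some $c\ge0$ and some positive measure $\rho$.
\end{itemize}
Let $h\ge0$ be bounded, continuous and not identically zero, so that $\hat h(\infty)=0$. By (F2) and the uniqueness of Laplace transforms,
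\begin{equation}
h\text{ is completely monotone}\iff1/\hat h\text{ is a CBF}.
\label{crit}
\end{equation}
The functions $u_j$ and $\ell$ are bounded. They are also continuous, since the underlying processes almost surely do not jump at a given time.

\emph{Part 1.} Fix an active request. If $\Pr[C_j>t]=\int e^{-zt}\pi_j(dz)$, then (\ref{psi}) gives
\[
1/\hat u_j(s)=s+\lambda_j\int\frac s{s+z}\,\pi_j(dz),
\]
which is a CBF. By (\ref{crit}), each $u_j$ is completely monotone, and hence so is the product $u$. Using (\ref{crit}) again, $s+\psi(s)$ is a CBF. Its linear coefficient $c_1$ equals $1$ because $0\le\psi\le\Lambda$. Thus $\psi$ is a CBF.

The next step is a known type of result for the M/G/1 queue (cf.\ \cite{keilson,kwasnicki}), and we include a short proof. Define
\[
\theta_0(s)=s/a,\qquad\theta_{n+1}(s)=\big(s+b\,\psi(\theta_n(s))\big)/a .
\]
Each $\theta_n$ is a CBF by (F1). As $\psi$ is increasing, the sequence increases in $n$, and it is bounded by $(s+b\Lambda)/a$. Its limit solves $a\theta=s+b\psi(\theta)$ and so equals $\theta(s)$. Hence $\theta$ is a CBF. By (\ref{lt}) and (\ref{crit}), $\ell$ is completely monotone.

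The representing measure of $\ell$ has total mass $\ell(0+)=1$. It is not concentrated at $0$, since $\ell$ is strictly decreasing by Proposition \ref{main}. Summing over the active requests in (\ref{total}) gives (\ref{spec}). Differentiating under the integral gives the signs of the derivatives.

\emph{Part 2.} With one helper, $B$ is the contact duration $C$ and $\Lambda$ is the inter-contact rate $\lambda$. By assumption, $(1-\ell(\mu))/b$ is a Bernstein function of $\mu$ for every $b>0$. As $b\downarrow0$, the sum $\xi(\mu b)$ has exactly one term with probability $\lambda\mu b+O(b^2)$, and more than one with probability $O(b^2)$. Therefore
\[
\lim_{b\downarrow0}\frac{1-\ell(\mu)}b=\lambda\mu\,\E\min\Big\{\frac C{\mu a},1\Big\}=\frac\lambda a\int_0^{\mu a}\Pr[C>v]\,dv .
\]
By (F1), this limit is a Bernstein function. Its right derivative $\lambda\Pr[C>\mu a]$ is thus completely monotone.

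\subsection{Proof of Proposition \ref{iff}}

Lemma \ref{order} shows that 1) implies 2), and 2) clearly implies 3). Suppose that 1) fails, so that $\Delta(t)<0$ for some $t>0$. Put $\mu_0=t/b$ and let every contact last $\mu_0a$. For $v\in[1,2]$, Lemma \ref{clock} gives
\[
\frac{1-\R_{i,f}(v\mu_0)}q=\E\Big(1-\frac{M(vt)}v\Big)_+=\Pr[M(vt)=0]+\Big(1-\frac1v\Big)\Pr[M(vt)=1].
\]
The first point of $M$ has density $\bar G/m$, so
\[
\Pr[M(z)=0]=\frac1m\int_z^\infty\bar G(r)\,dr,\qquad\Pr[M(z)=1]=\frac1m\int_0^z\bar G(r)\bar G(z-r)\,dr .
\]
The second function is continuous and $\bar G$ is right-continuous. Hence the right derivative of $(1-\R_{i,f}(v\mu_0))/q$ at $v=1$ is $-\Delta(t)/m>0$. So $\R_{i,f}(v\mu_0)<\R_{i,f}(\mu_0)$ for $v$ slightly above $1$, and 3) fails.

For the last assertion, apply the equivalence just proved to $1-H$, with $a$ and $b$ exchanged, and use (\ref{swap}).

\subsection{Proof of Proposition \ref{counter}}

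The contacts of each link will come in short bursts at nearly integer spacings. A window slightly longer than one period can then fall twice into the same gap of the pattern.

\emph{The distributions.} Let $\delta=10^{-6}$ and $A=\bigcup_{k\in\mathbb Z}[k,k+\delta]$. Let $h(t)$ be the Lebesgue measure of $A\cap[0,t]$ divided by $\delta$. The inter-contact survival function is $\bar G(t)=20^{-h(t)}$, and the contact duration $C$ is exponential with mean $\delta$.

An interval of length $t$ meets $A$ in measure at most $\lfloor t\rfloor\delta+\min\{t-\lfloor t\rfloor,\delta\}=\delta h(t)$. So $h$ is subadditive and $G$ is NWU. An inter-contact duration $I$ is at most $\delta$ with probability $19/20$, and is at least $1$ otherwise. Furthermore, $\bar G\ge1/20$ on $[0,1]$, and
\[
\E I\le\sum_{k\ge0}\big(20^{-k-1}+\delta\,20^{-k}\big)=\frac{1+20\delta}{19}.
\]
For one link, let $V$ be the starting time of the first contact after time $0$. Then
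\begin{equation}
\Pr[\text{off at time }0,\ V\in dv]=\frac{\bar G(v)}{\E I+\E C}\,dv\ge0.94\,dv,\qquad0<v\le1,
\label{dens}
\end{equation}
and the durations that follow $V$ are independent of $V$ and of the initial state.

\emph{Speed $1.4$.} Let $K=[0,0.4]\cup[1,1.4]$. Let $L$ be the time from $V$ to the start of the next inter-contact duration of length at least $1$. This stretch contains a geometric number of contacts, with mean $20$, separated by gaps of length at most $\delta$. So $\E L\le40\delta$, and Markov's inequality gives $\Pr[L<0.01]\ge0.996$.

Suppose that the link is off at time $0$, that $V\in(0.4,0.99)$ and that $L<0.01$. Then it is off on $[0,V)$ and on $(V+L,V+L+1)$, and these two intervals cover $K$. By (\ref{dens}), this happens with probability at least $0.94\cdot0.59\cdot0.996>0.55$. If all $n$ links are off on $K$, then $\tau^c(1.4)\le0.6/1.4=3/7$. Since $a=1/2$,
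\begin{equation}
1-\R_{i,f}(1.4)\ge0.55^n/7 .
\label{low}
\end{equation}

\emph{Speed $1$.} Let $k=10^8$, so that $\Pr[C>1/k]=e^{-0.01}>0.99$. Let $D$ be a subset of $\{1/k,2/k,\dots,1\}$ with more than $k/2$ points. For $z\in D$, consider the event that the link is off at time $0$, that $V\in(z-1/k,z]$, and that the contact starting at $V$ lasts longer than $1/k$. These events are disjoint, and on the event indexed by $z$ the link is on at time $z$. By (\ref{dens}), their total probability is at least $0.94\cdot0.99/2>0.46$. So all $n$ links are off throughout $D$ with probability at most $0.54^n$.

We have $\tau^c(1)=\int_0^1\frac1k\sum_{l=1}^kH((l-v)/k)\,dv$. Jensen's inequality and stationarity give
\[
1-\R_{i,f}(1)=\E\big(1-2\tau^c(1)\big)_+\le\E\Big(1-\frac2k\sum_{l=1}^kH(l/k)\Big)_+ .
\]
The last integrand is at most $1$, and it vanishes unless $H$ is zero on some set $D$ as above. A union bound yields
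\begin{equation}
1-\R_{i,f}(1)\le2^k\,0.54^n .
\label{up}
\end{equation}
Since $k$ does not depend on $n$, the bound in (\ref{up}) is smaller than the bound in (\ref{low}) for all large $n$.

\end{document}
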